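# The Euclidean Disc Is the Worst Unit Ball for Large Random Matchings in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the optimal matching cost and the 1-Wasserstein metric for $n$ independent uniform points in the unit ball $K$ of a normed plane, with distances measured in that norm. For $n=1$, the Euclidean disc is known to give the smallest expected cost. We prove that the order is reversed as $n\to\infty$: every $K$ that is not an ellipse eventually improves on the disc by a constant factor depending on $K$. Asymptotically, this factor is at least $\sqrt{2/\pi}$. The main step is a sharp inequality of Blaschke–Santaló type for the equation $\det\nabla^2v=v^{-2}$. The lower bound for the disc itself rests on a recent theorem of Armegioiu, Goldman, Grotto and Trevisan. Poisson samples with diverging mean size are also treated.

**Keywords:** Wasserstein metric; optimal matching; normed plane; Monge–Ampère equation; Blaschke–Santaló inequality

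**MSC:** 60B10; 60D05; 52A40; 35J96

## 1. Introduction

Article [1] carries Talagrand's matching estimates [2] from the cube to the Euclidean unit ball. In the plane, it bounds the expected cost of matching two $n$-point samples below by a multiple of $\sqrt n$ and above by a multiple of $\sqrt n\log n$. The upper bound of [2], for $d\ge3$, holds for any norm and depends on it only through the volume of its unit ball. The proof of the lower bound in [1] also works unchanged in the unit ball of any norm. We therefore ask for the best planar estimate that holds in all unit balls, and whether the Euclidean ball is a favorable choice.

The correct planar order is $\sqrt{n\log n}$, by the theorem of Ajtai, Komlós and Tusnády [3]; a short proof is given in [4]. In [5], the exact constant was found for the quadratic cost, and [6] extended this to general domains. For the Euclidean distance itself, the constant $\kappa_*\approx0.8523$ was recently identified on the torus in [7], through a stochastic control problem and a Monge–Ampère flow. These results do not determine how different norms compare.

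Rearrangement suggests that the disc should be best. For $n=1$, Riesz's inequality shows that it minimizes the expected cost among all unit balls (compare [8]). We show that for large samples it is the worst. Let $M_n(K,K)$ be the matching cost in the unit ball $K$, measured in the norm of $K$. Then
$$
\limsup_{n\to\infty}\frac{E\,M_n(K,K)}{\sqrt{n\log n}}\le\frac{\kappa_*}{\sqrt2},
$$
with equality if and only if $K$ is an ellipse. Thus the planar estimate of [1] extends to every norm with one sharp constant, and the ball used there is, up to linear maps, the only extremal example. In particular, the square with the maximum norm is eventually cheaper than the disc.

The proof has two parts. The probabilistic part adapts the control idea of [7] to a general norm. We implement it on nested squares, as in [3], and pass to other domains by subadditivity, in the spirit of [6]. The analytic part is the main contribution. It is a level-set comparison in the tradition of Talenti [9]; affine isoperimetric inequalities were applied to other Monge–Ampère problems in [10]. Our right-hand side $v^{-2}$ decreases in $v$, so upper bounds on the areas of level sets do not directly give the comparison we need. We overcome this with an identity of Pohozaev type (compare [11]) in which all these areas have positive weights.

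## 2. Preliminary Estimation

A *unit ball* is an origin-symmetric convex body $K\subset\mathbb R^2$. Its polar is $K^\circ$, its norm is $\|x\|_K=\max_{y\in K^\circ}x\cdot y$, and its area is $|K|$. The Euclidean unit disc is $B$.

**Definition 1.** Let $\mu$ be the uniform probability measure on a planar convex body $D$, and let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent with law $\mu$. Set
$$
M_n(D,K)=\min_\sigma\sum_{i=1}^n\|X_i-Y_{\sigma(i)}\|_K,
$$
where $\sigma$ ranges over permutations. Let $W_n(D,K)$ be the 1-Wasserstein distance, for the norm $\|\cdot\|_K$, between $m_n=\frac1n\sum_i\delta_{X_i}$ and $\mu$.

Let $\mathcal L_1$ be the set of functions on $\mathbb R^2$ that vanish at $0$ and are 1-Lipschitz for $\|\cdot\|_K$. Their gradients lie in $K^\circ$ almost everywhere. For a compactly supported signed measure $\nu$, put $\|\nu\|_*=\sup_{f\in\mathcal L_1}\int f\,d\nu$. By Kantorovich duality,
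$$
M_n=\Big\|\sum_i(\delta_{X_i}-\delta_{Y_i})\Big\|_*,\qquad W_n=\|m_n-\mu\|_*.
$$

On every bounded open convex set $\Omega\subset\mathbb R^2$, there is a concave function $v\in C^\infty(\Omega)\cap C(\overline\Omega)$ such that
$$
\det\nabla^2v=v^{-2}\ \text{ and }\ v>0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega; \tag{1}
$$
see [12,13]. It is unique. Indeed, at a positive maximum of $v_1-v_2$ we would have $\det\nabla^2v_1\ge\det\nabla^2v_2$, and hence $v_1\le v_2$. In particular, the solution on $\lambda\Omega$ is $\lambda v(\cdot/\lambda)$, and $v$ is even when $\Omega$ is symmetric.

**Definition 2.** For a unit ball $K$, let $v$ solve (1) on $\Omega=\operatorname{int}K^\circ$. Set
$$
\kappa(K)=v(0)=\max v,\qquad \kappa_*=\kappa(B),\qquad \phi(x)=\max_{y\in K^\circ}\big(x\cdot y+v(y)\big).
$$

Appendix A shows that this $\kappa_*$ equals the constant of [7].

**Lemma 1.** *The map $-\nabla v:\Omega\to\mathbb R^2$ is a diffeomorphism with inverse $\nabla\phi$. The function $\phi$ is smooth with positive definite Hessian, and*
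$$
\phi-x\cdot\nabla\phi=\sqrt{\det\nabla^2\phi},\qquad \phi(0)=\kappa(K),\qquad \|x\|_K\le\phi(x)\le\|x\|_K+\kappa(K). \tag{2}
$$

**Proof.** The Hessian of $v$ is negative definite, so $\nabla v$ is injective. Suppose that the maximum defining $\phi(x)$ is attained at some $y_0\in\partial\Omega$. Then $v(y)\le|x|\,|y-y_0|$ on $\Omega$. Choose $a>0$ with $2aB\subset\Omega$, and let
$$
T=\{(1-s)y_0+sb:\ 0<s\le1,\ |b|<a\}.
$$
The disc of radius $sa$ about $y=(1-s)y_0+sb$ lies in $\Omega$. Concavity and positivity give $|\nabla v(y)|\le v(y)/(sa)$, which is bounded on $T$. Hence $\int_Tv^{-2}=|\nabla v(T)|<\infty$. But $T$ contains a sector with vertex $y_0$, so $\int_T|y-y_0|^{-2}dy=\infty$, a contradiction.

The maximum is therefore attained at an interior point $y$, where $x=-\nabla v(y)$. Legendre duality gives $\nabla\phi(x)=y$ and $\nabla^2\phi(x)=(-\nabla^2v(y))^{-1}$. Both sides of the differential equation in (2) then equal $v(y)$. The other assertions follow from $0\le v\le v(0)$. □

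**Lemma 2** (Optimal matching). *For every planar convex body $D$ and every unit ball $K$,*
$$
\limsup_{n\to\infty}\frac{E\,M_n(D,K)}{\sqrt{n\log n}}\le\kappa(K)\sqrt{\frac{|D|}{2\pi}}.
$$
*If $K=B$, the limit exists and equals the right-hand side. For every $K$,*
$$
E\,M_n(D,K)=\sqrt2\,n\,E\,W_n(D,K)+o\big(\sqrt{n\log n}\big).
$$

**Proof.** We reduce the lemma to two Gaussian estimates, which are proved in the appendices. By translation and scaling, assume that $D\subset U=[0,1]^2$.

For a positive definite matrix $A$ with $\det A=1$, let
$$
\Gamma_A(x)=\frac{x}{2\pi\,x\cdot A^{-1}x}=A^{1/2}\,\Gamma_{\mathrm{Id}}(A^{-1/2}x).
$$
Then $\operatorname{div}\Gamma_A=\delta_0$. Let $\eta$ be a bounded function supported in a square $Q$ with center $x_Q$, and put $F=\Gamma_A*\eta$. Let $2Q$ be the concentric square of twice the side. Test $\operatorname{div}F=\eta$ against $\chi\,(f-f(x_Q))$, where $\chi$ is a standard cutoff equal to $1$ on $Q$ and supported in $2Q$. This gives
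$$
\Big|\int(f-f(x_Q))\,\eta+\int_Q\nabla f\cdot F\Big|\le C\int_{2Q\setminus Q}|F|,\qquad f\in\mathcal L_1, \tag{3}
$$
with $C$ depending only on $K$.

Divide $U$ into $N^2$ equal square cells, with $N\ge2$. If $\zeta_c$ are independent centered variables indexed by the cells, then
$$
E\Big\|\sum_c\zeta_cN^2\mathbf 1_c\Big\|_*\le C\sqrt{\log N}\,\Big(\sum_cE\zeta_c^2\Big)^{1/2}. \tag{4}
$$
To see this, apply (3) with $Q=[-1,1]^2$ and $A=\mathrm{Id}$. Then use the Cauchy–Schwarz inequality and $\int_{2Q}|\Gamma_{\mathrm{Id}}*(N^2\mathbf 1_c)|^2\le C\log N$.

Let $\xi$ be planar white noise. For $S\subset U$, define
$$
G_N(S)=E\Big\|\sum_{c:\,x_c\in S}\xi(c)N^2\mathbf 1_c\Big\|_*.
$$
We claim that, with $N=N(n)=\lfloor\sqrt n/(\log n)^{1/4}\rfloor$,
$$
\begin{aligned}
nE\,W_n&=\sqrt{n/|D|}\;G_N(D)+o\big(\sqrt{n\log n}\big),\\
E\,M_n&=\sqrt{2n/|D|}\;G_N(D)+o\big(\sqrt{n\log n}\big).
\end{aligned} \tag{5}
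$$

In $\sum_i\delta_{X_i}-n\mu$, replace the number of points by a Poisson variable of mean $n$. This changes the expected seminorm by $O(\sqrt n)$. Spreading the signed mass of each cell uniformly over that cell changes it by $O(n/N)$. Both errors are $o(\sqrt{n\log n})$.

The cell masses are now independent and centered. For cells inside $D$, their variance is $\lambda=n/(|D|N^2)\to\infty$. By the central limit theorem with second moments, they can be coupled, independently across cells, with $\sqrt{n/|D|}\,\xi(c)$ at mean square error $o(\lambda)$ each. The $O(N)$ cells meeting $\partial D$ contribute mean square error $O(\lambda)$ each. The total is $o(n)$, so (4) proves the first formula in (5). The second follows in the same way from two independent Poisson samples.

Since $\log N\sim\frac12\log n$, the lemma follows from (5), Equation (A2) in Appendix A and Equation (A3) in Appendix B. □

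## 3. Main Results and Proofs

The Blaschke–Santaló inequality [14] states that every unit ball satisfies $|K||K^\circ|\le\pi^2$, with equality exactly for ellipses. Write
$$
\varepsilon(K)=1-|K||K^\circ|/\pi^2\in[0,1).
$$

**Theorem 1.** *There is an absolute constant $c>0$ such that every origin-symmetric convex body $K\subset\mathbb R^2$ satisfies*
$$
\kappa(K)\sqrt{|K|/\pi}\le\beta(K)\,\kappa_*,\qquad\text{where}\quad\beta(K)=\frac1{1+c\,\varepsilon(K)^{8/3}}.
$$
*In particular, $\kappa(K)^2|K|<\pi\kappa_*^2$ unless $K$ is an ellipse.*

**Proof.** The statement is invariant under dilation, so assume that $\kappa(K)=1$. Put $\varepsilon=\varepsilon(K)$, $R=\sqrt{\pi/|K|}$ and $R_*=1/\kappa_*$. We must show that $R\ge(1+c\varepsilon^{8/3})R_*$.

*Step 1: an identity on level sets.* For $0<t<1$, the set $\Omega_t=\{v\ge t\}$ is symmetric and convex, and its boundary is smooth with positive curvature. Let $h(t,\theta)$ be its support function in the direction $e_\theta=(\cos\theta,\sin\theta)$. Let $g(t,\theta)$ be the value of $|\nabla v|$ at the boundary point with outer normal $e_\theta$. Then $\partial_th=-1/g$. Define
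$$
I(t)=\int_0^{2\pi}hg^3\,d\theta.
$$

The region $-\nabla v(\Omega_t)$ is bounded by the polar curve $x=g\,e_\theta$, on which $\phi-t=gh$. Writing $y=\nabla\phi(x)$, we have
$$
\operatorname{div}\big((\phi-t)x\big)=3\,x\cdot y+2(v(y)-t).
$$
Apply the divergence theorem, and substitute $x=-\nabla v(y)$ and $dx=v^{-2}dy$. This gives
$$
I(t)=\int_{\Omega_t}\frac{-3\,y\cdot\nabla v+2(v-t)}{v^2}\,dy.
$$
Integration by parts yields
$$
\int_{\Omega_t}\frac{-y\cdot\nabla v}{v^2}=\int_{\Omega_t}y\cdot\nabla\Big(\frac1v-\frac1t\Big)=2\int_{\Omega_t}\Big(\frac1t-\frac1v\Big).
$$
Let $\Psi_t(s)=6/t-4/s-2t/s^2$, so that $\Psi_t(t)=0$. We obtain
$$
I(t)=\int_{\Omega_t}\Psi_t(v)\,dy=4\int_t^1|\Omega_s|\,\frac{s+t}{s^3}\,ds. \tag{6}
$$

*Step 2: a differential inequality.* Put
$$
p(t)=|\Omega_t^\circ|=\frac12\int_0^{2\pi}h^{-2}\,d\theta,\qquad r(t)=\sqrt{\pi/p(t)}.
$$
Then $p'=\int h^{-3}g^{-1}d\theta>0$, so $r$ decreases from $R$ to $0$. Hölder's inequality gives
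$$
2p=\int(h^{-3}g^{-1})^{3/4}(hg^3)^{1/4}\,d\theta\le(p')^{3/4}I^{1/4}.
$$
Equivalently,
$$
|r'(t)|^3\ge 2\pi r(t)/I(t). \tag{7}
$$
The Blaschke–Santaló inequality gives $|\Omega_s|\le\pi r(s)^2$. Since the weight in (6) is positive,
$$
I(t)\le\bar I(t):=4\pi\int_t^1r(s)^2\,\frac{s+t}{s^3}\,ds.
$$

Let $V:[0,R]\to[0,1]$ be the inverse of $r$, and let $z=1/V$ on $[0,R)$. We have
$$
\Psi_t(s)=\Phi\Big(\frac1t,\frac1t-\frac1s\Big),\qquad\text{where}\quad\Phi(a,\Delta)=8\Delta-\frac{2\Delta^2}a.
$$
By Fubini's theorem,
$$
\frac{\bar I(V(\rho))}{2\pi\rho}=\mathcal S[z](\rho):=\frac1\rho\int_0^\rho\Phi\big(z(\rho),z(\rho)-z(s)\big)\,s\,ds.
$$
Thus (7) becomes
$$
\frac{(z')^3}{z^6}=|V'|^3\le\frac{I(V)}{\bar I(V)}\,\mathcal S[z]\le\mathcal S[z]. \tag{8}
$$
The function $\Phi$ is nondecreasing in both variables on $\{0\le\Delta\le a\}$. Hence, for positive increasing functions $z$ and $\tilde z$,
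$$
z(0)\le\tilde z(0)\ \text{ and }\ z'\le\tilde z'\text{ on }(0,\rho)\quad\Longrightarrow\quad\mathcal S[z](\rho)\le\mathcal S[\tilde z](\rho). \tag{9}
$$

The same calculations apply when $\max v=\kappa$ is arbitrary, with upper limit $\kappa$ in the integrals. If $\Omega$ is a disc, $V$ is the radial profile of $v$, and equality holds throughout (8).

We also need the behavior at $\rho=0$. Since $\det\nabla^2v(0)=\kappa^{-2}$, Taylor expansion gives, as $t\uparrow\kappa$,
$$
r(t)^2\sim2\kappa(\kappa-t),\qquad hg=-y\cdot\nabla v\sim2(\kappa-t),
$$
uniformly in $\theta$. Therefore $p'/p\sim1/(\kappa-t)$ and $|r'|\sim\kappa/r$. In terms of $z$,
$$
z'(\rho)\sim z(0)^3\rho\qquad(\rho\downarrow0). \tag{10}
$$

*Step 3: comparison with discs.* Let $V_b$ be the radial profile of the solution on the disc of radius $b$, and put $z_b=1/V_b$. Then $V_b(\rho)=bV_1(\rho/b)$ and $V_b(0)=b\kappa_*$.

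Fix $b<R_*$, so that $z(0)<z_b(0)$. By (10), $z'<z_b'$ for small $\rho>0$. Suppose that $\rho<\min(R,b)$ is the first positive point where these derivatives agree. Then $z(\rho)<z_b(\rho)$, and (8) and (9) give
$$
z'(\rho)^3\le z(\rho)^6\,\mathcal S[z](\rho)<z_b(\rho)^6\,\mathcal S[z_b](\rho)=z_b'(\rho)^3,
$$
a contradiction. So $z'<z_b'$ on $(0,\min(R,b))$. Since $z$ blows up at $R$, we must have $R\ge b$.

Let $b\uparrow R_*$, and write $V_*=V_{R_*}$ and $z_*=1/V_*$. We obtain $R\ge R_*$ and $z'\le z_*'$ on $(0,R_*)$. Applying (8) and (9) once more gives
$$
|V'|^3\le\frac{I(V)}{\bar I(V)}\,|V_*'|^3\qquad\text{on }(0,R_*). \tag{11}
$$

*Step 4: the gain when $\varepsilon>0$.* By concavity, $(1-s)K^\circ\subset\Omega_s\subset K^\circ$. Consequently,
$$
(1-s)R\le r(s)\le R,\qquad|\Omega_s|\le(1-\varepsilon)\pi R^2,\qquad\bar I(t)\le6\pi R^2/t. \tag{12}
$$
For $s\le\varepsilon/4$, these bounds give $\pi r(s)^2-|\Omega_s|\ge\pi R^2\varepsilon/2$. So, for $t\le\varepsilon/8$,
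$$
\bar I(t)-I(t)\ge2\pi R^2\varepsilon\int_t^{2t}\frac{ds}{s^2}=\frac{\pi R^2\varepsilon}t\ge\frac\varepsilon6\,\bar I(t).
$$
By (11), $|V_*'|\ge|V'|$ on $(0,R_*)$, and $|V_*'|\ge(1+\varepsilon/18)|V'|$ where $V\le\varepsilon/8$. The number $t_1=V(R_*)$ therefore satisfies
$$
t_1=\int_0^{R_*}\big(|V_*'|-|V'|\big)\,d\rho\ge\frac\varepsilon{18}\Big(\frac\varepsilon8-t_1\Big)_+.
$$
It follows that $t_1\ge\varepsilon^2/152$.

Finally, (7) and (12) give $|r'(t)|^3\ge t/(6R)$ for $t\le1/2$. Hence
$$
R-R_*=\int_0^{t_1}|r'(t)|\,dt\ge c'R^{-1/3}\varepsilon^{8/3},
$$
with $c'>0$ absolute. This proves the claim when $R\le2R_*$. When $R>2R_*$, the claim holds for any $c\le1$. □

We now return to random points.

**Theorem 2.** *Let $D$ be a planar convex body and $K$ a planar unit ball. All limit points of the two sequences*
$$
\sqrt{\frac{2|K|}{|D|}}\;\frac{E\,M_n(D,K)}{\sqrt{n\log n}},\qquad 2\sqrt{\frac{|K|}{|D|}}\;\sqrt{\frac n{\log n}}\;E\,W_n(D,K)
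$$
*lie in the interval $\big[\sqrt{2/\pi}\,\kappa_*,\ \beta(K)\kappa_*\big]$. If $K$ is an ellipse, both sequences converge to $\kappa_*$. Otherwise $\beta(K)<1$.*

**Proof.** By Lemma 2, the two sequences differ by $o(1)$, and their upper limit is at most $\kappa(K)\sqrt{|K|/\pi}$. Theorem 1 gives the upper bound.

Both sequences are unchanged when the same invertible linear map is applied to $D$ and $K$. The assertion for ellipses thus reduces to the case $K=B$ of Lemma 2.

Every planar unit ball lies in a centered ellipse of area at most $\frac\pi2|K|$ [15]. After a linear map, we may therefore assume that $K\subset B$ and $|K|\ge2$. Then $M_n(D,K)\ge M_n(D,B)$. By Lemma 2, the lower limit is at least $\kappa_*\sqrt{|K|/\pi}\ge\kappa_*\sqrt{2/\pi}$. □

Next, we take the domain to be the unit ball itself, as in [1].

**Corollary 1.** *Let $K$ be a planar unit ball that is not an ellipse. Then $E\,M_1(K,K)\ge E\,M_1(B,B)$, whereas*
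$$
\sqrt{\frac2\pi}\le\liminf_{n\to\infty}\frac{E\,M_n(K,K)}{E\,M_n(B,B)}\le\limsup_{n\to\infty}\frac{E\,M_n(K,K)}{E\,M_n(B,B)}\le\beta(K)<1.
$$
*The same statements hold with $W_n$ in place of $M_n$.*

**Proof.** The asymptotic bounds follow from Theorem 2. For the known case $n=1$, dilate so that $|K|=\pi$. Then
$$
\mathbb P(\|X_1-Y_1\|_K\le t)=\pi^{-2}\iint\mathbf 1_K(x)\,\mathbf 1_{tK}(x-y)\,\mathbf 1_K(y)\,dx\,dy.
$$
By Riesz's rearrangement inequality [16], this integral does not decrease when $K$ is replaced by $B$. Integrate the complementary probability in $t$, and note that $E\,W_1=E\,M_1$. □

Finally, we consider the Poisson setting of Corollary 2 in [1].

**Corollary 2.** *Fix a planar unit ball $K$, and suppose that $\alpha_n\to0$ and $n\delta_n^2\to\infty$. Let $\mathcal N$ be Poisson with mean $(1+\alpha_n)n\delta_n^2$, independent of the sample points, and set $W_0=0$. All limit points of*
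$$
2\sqrt{\frac n{\log(n\delta_n^2)}}\;E\,W_{\mathcal N}(x+\delta_nK,K)
$$
*lie in $\big[\sqrt{2/\pi}\,\kappa_*,\ \beta(K)\kappa_*\big]$. For ellipses, the sequence converges to $\kappa_*$.*

**Proof.** By scaling, the expectation equals $\delta_nE\,W_{\mathcal N}(K,K)$. Let $\lambda=E\mathcal N$. The event $|\mathcal N-\lambda|>\lambda^{3/4}$ has probability at most $\lambda^{-1/2}$. Since $W_k(K,K)\le2$, this event contributes $o(\sqrt{\log\lambda/\lambda})$ to $E\,W_{\mathcal N}(K,K)$. On its complement, condition on $\mathcal N$ and apply Theorem 2. □

## 4. Conclusions

In the disc considered in [1], the expected matching cost is asymptotic to $(\kappa_*/\sqrt2)\sqrt{n\log n}$, and the expected Wasserstein metric to $(\kappa_*/2)\sqrt{\log n/n}$. These values follow from the constant found in [7]. We have shown that they are asymptotic upper bounds in the unit ball of every normed plane, and that only ellipses attain them. Every other unit ball gives a strict improvement, asymptotically by less than 21%.

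We have not identified the best planar norm; the maximum norm is a natural candidate. For non-elliptical $K$, we prove only bounds on the upper and lower limits, and we do not claim that the factor $\sqrt{2/\pi}$ or the exponent $8/3$ is sharp. The method does not apply in dimension $d\ge3$.

## Appendix A. The Lower Bound of $G_N$ for the Euclidean Norm

Here $K=B$. We use the following results from the preprint [7] (Theorems 1.1 and 2.2, Lemmas 2.8 and 2.9). For each $q>1$, there is a radial convex function $\phi_q\in C^2(\mathbb R^2)$ with
$$
q\phi_q-x\cdot\nabla\phi_q=\sqrt{\det\nabla^2\phi_q},\qquad\phi_q(x)\sim|x|^q\quad(|x|\to\infty).
$$
The limit $\kappa_1=\lim_{q\downarrow1}\phi_q(0)$ exists. The expected optimal matching cost of two independent uniform $n$-point samples on $\mathbb R^2/\mathbb Z^2$, for the quotient Euclidean distance, is
$$
(\kappa_1+o(1))\sqrt{n\log n/(2\pi)}. \tag{A1}
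$$

We first check that $\kappa_1\ge\kappa_*$. Put $\psi=\phi^q$. Since $\nabla^2\psi\ge q\phi^{q-1}\nabla^2\phi$, Equation (2) gives
$$
q\psi-x\cdot\nabla\psi\le\sqrt{\det\nabla^2\psi}.
$$
For $\lambda>1$, the function $\psi-\lambda\phi_q$ tends to $-\infty$ at infinity. At its maximum, $\nabla\psi=\lambda\nabla\phi_q$ and $0\le\nabla^2\psi\le\lambda\nabla^2\phi_q$. At that point,
$$
q(\psi-\lambda\phi_q)\le\sqrt{\det\nabla^2\psi}-\lambda\sqrt{\det\nabla^2\phi_q}\le0.
$$
Thus $\psi\le\lambda\phi_q$ everywhere. Evaluating at $0$, and letting $\lambda\downarrow1$ and then $q\downarrow1$, gives $\kappa_*\le\kappa_1$.

Distances in $U$ dominate those on the torus. By (A1) and (5), along $N=N(n)$ we have
$$
\liminf\frac{G_N(U)}{\sqrt{\log N}}\ge\frac{\kappa_1}{\sqrt{2\pi}}.
$$
Together with (A3), whose proof does not use this appendix, this shows that $\kappa_1=\kappa_*$. Moreover, $G_N(U)\le G_N(D)+G_N(U\setminus D)$. Applying (A3) to $U\setminus D$ yields
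$$
\liminf_{n\to\infty}\frac{G_{N(n)}(D)}{\sqrt{\log N(n)}}\ge\frac{\kappa_*|D|}{\sqrt{2\pi}}. \tag{A2}
$$

## Appendix B. The Upper Bound of $G_N$ for a General Norm

We prove that, for every unit ball $K$ and every Jordan measurable set $S\subset U$,
$$
\limsup_{N\to\infty}\frac{G_N(S)}{\sqrt{\log N}}\le\frac{\kappa(K)|S|}{\sqrt{2\pi}}. \tag{A3}
$$
The set $S$ is a disjoint union of finitely many axis-parallel squares and a Jordan measurable remainder of arbitrarily small area. The function $G_N$ is subadditive on disjoint sets, and (4) controls the remainder. It therefore suffices to treat a square.

### Appendix B.1. A Controlled Gaussian Walk

Fix $\epsilon>0$, and let $\gamma_0,\gamma_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^2$. We construct an integer $m$, a compact set $\mathcal A$ of positive definite matrices of determinant one, and almost everywhere continuous maps $A_k:(\mathbb R^2)^k\to\mathcal A$ such that the walk
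$$
Z_0=0,\qquad Z_{k+1}=Z_k+\Big(\frac{A_k(Z_1,\dots,Z_k)}{2m}\Big)^{1/2}\gamma_k \tag{A4}
$$
satisfies $E\|Z_m\|_K\le\kappa(K)+\epsilon$.

Following [7], put $u(\tau,x)=\sqrt\tau\,\phi(x/\sqrt\tau)$. By (2),
$$
\partial_\tau u=\tfrac12\sqrt{\det\nabla^2u},\qquad u(\tau,x)\ge\|x\|_K.
$$
Fix $a,b>0$, and set $\tau_k=1+a-k/m$. Let $T$ be the first $k$ with $\|Z_k\|_K>b$, capped at $m$. For $k<T$, take
$$
A_k=\sqrt{\det H_k}\;H_k^{-1},\qquad H_k=\nabla^2u(\tau_k,Z_k).
$$
For $k\ge T$, take $A_k=\mathrm{Id}$. These maps are almost everywhere continuous. By Lemma 1, their values lie in a compact set $\mathcal A$ that does not depend on $m$.

For $\tau\in[a,1+a]$, the function $u$ is smooth and grows linearly in $x$. On $\{k<T\}$, Taylor's formula shows that the conditional mean of $u(\tau_{k+1},Z_{k+1})-u(\tau_k,Z_k)$ is
$$
-\frac{\partial_\tau u(\tau_k,Z_k)}m+\frac{\operatorname{tr}(A_kH_k)}{4m}+O(m^{-3/2})=O(m^{-3/2}),
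$$
with a constant depending on $a$, $b$ and $K$. Summing over $k$ gives
$$
E\|Z_T\|_K\le E\,u(\tau_T,Z_T)\le\kappa(K)\sqrt{1+a}+O(m^{-1/2}).
$$
After time $T$ the steps are isotropic, so
$$
E\|Z_m-Z_T\|_K\le C_K\,\mathbb P(T<m)\le C_K\,E\|Z_T\|_K/b.
$$
Choosing $a$ small, then $b$ large, and then $m$ large completes the construction.

From now on, $m$ and $\mathcal A$ are fixed, and constants may depend on them.

### Appendix B.2. The Estimation on One Square

Divide a square $Q$ into $L^2$ equal squares, called its children. Let $\eta_Q$ vanish outside $Q$. On each child, let it equal the average of $\xi$ over that child minus the average of $\xi$ over $Q$. For $A\in\mathcal A$, put $F^A=\Gamma_A*\eta_Q$. This is a centered Gaussian field with the following properties, uniformly in $A$.

1. $E\int_{2Q\setminus Q}|F^A|\le C|Q|$.
2. $E|F^A(x)-F^A(x')|^2\le C$ whenever $x$ and $x'$ lie in the same child.
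3. $E|F^A(x)|^2\le C\log L$ on $Q$. Moreover, $\operatorname{Cov}F^A(x)=\frac{\log L}{4\pi}(A+o(1))$ as $L\to\infty$, uniformly when the relative position of $x$ in $Q$ stays away from the boundary.

By scale invariance, it suffices to prove these for $Q=U$. Let $\Pi$ be the operator that averages over children and subtracts the mean. It is an orthogonal projection on $L^2(U)$, and $F^A(x)=\xi\big(\Pi\Gamma_A(x-\cdot)\big)$.

For $x\in2U\setminus U$,
$$
E|F^A(x)|^2\le\int_U|\Gamma_A(x-y)|^2\,dy\le C\log\frac4{\operatorname{dist}(x,U)}.
$$
Integrating the square root in $x$ proves property 1.

Let $\Gamma_A^L(y)=\Gamma_A(y)\mathbf 1_{\{|y|>1/L\}}$. For $x$ and $x'$ in the same child,
$$
\big\|\Pi\Gamma_A(x'-\cdot)-\Gamma_A^L(x-\cdot)\big\|_{L^2(U)}\le C. \tag{A5}
$$
Indeed, the subtracted mean is $O(1)$. Where $|x-y|\le10/L$, both functions are $O(L)$. Elsewhere, the bound $|\nabla\Gamma_A(y)|\le C|y|^{-2}$ shows that their difference, apart from the mean, is $O(L^{-1}|x-y|^{-2})$.

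Estimate (A5) implies property 2 and the first part of property 3. For $x$ away from $\partial U$, a change of variables by $A^{1/2}$ and polar coordinates give
$$
\int_U\Gamma_A^L(x-y)\otimes\Gamma_A^L(x-y)\,dy=\frac{\log L}{4\pi}A+O(1).
$$
Together with (A5), this proves the rest of property 3.

### Appendix B.3. The Estimation over All Scales

Let $S$ be an axis-parallel square of side $\ell$, and put $L=\lfloor(\ell N-2)^{1/m}\rfloor$. Choose a square $Q_0\subset S$ consisting of $L^m\times L^m$ cells. Since $|Q_0|\to|S|$, estimate (4) gives
$$
G_N(S)=G_N(Q_0)+o\big(\sqrt{\log N}\big).
$$

Subdivide $Q_0$ into children $m$ times, so that the squares of generation $m$ are the cells. The fields $\eta_Q$ of generations $0,\dots,m-1$ are independent, because they are mutually orthogonal projections of white noise. Their sum is the cell-averaged noise on $Q_0$ minus its mean. That mean contributes $O(1)$ to $G_N(Q_0)$.

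Put $s_L^2=m\log L/(2\pi)$, so that $s_L^2\sim\log N/(2\pi)$. We attach a vector $Z_Q$ to every square, starting with $Z_{Q_0}=0$. If $Q_0\supset Q_1\supset\dots\supset Q_k=Q$ is a chain of successive generations and $Q'$ is a child of $Q$, set
$$
A_Q=A_k(Z_{Q_1},\dots,Z_{Q_k}),\qquad F_Q=\Gamma_{A_Q}*\eta_Q,\qquad Z_{Q'}=Z_Q+F_Q(x_{Q'})/s_L.
$$
The matrix $A_Q$ is independent of $\eta_Q$, so properties 1–3 hold conditionally on the earlier generations.

Each $\eta_Q$ has integral zero. Summing (3) over all squares and using $\nabla f\in K^\circ$, we obtain
$$
\Big\|\sum_Q\eta_Q\Big\|_*\le\int_{Q_0}\Big\|\sum_QF_Q\mathbf 1_Q\Big\|_K+C\sum_Q\int_{2Q\setminus Q}|F_Q|.
$$
By property 1, the last sum has expectation $O(1)$. By property 2, replacing $F_Q$ on each child by its value at the center also costs $O(1)$. Therefore
$$
G_N(Q_0)\le s_L\,|Q_0|\,E\|Z_{Q_m}\|_K+O(1), \tag{A6}
$$
where $Q_m$ is a uniformly chosen cell of $Q_0$, independent of $\xi$.

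Along the chain of ancestors of $Q_m$, the relative positions $y_k$ of the centers of successive children are independent and uniform among the $L^2$ possibilities. The vectors $Z_{Q_k}$ thus have the law of the walk (A4) with each covariance $A_k/(2m)$ replaced by a matrix $\Sigma_L(A_k,y_k)$. By property 3, these matrices are uniformly bounded, and
$$
\sup_{A\in\mathcal A}\big|\Sigma_L(A,y_k)-A/(2m)\big|\longrightarrow0\qquad\text{in probability}.
$$

Drive both walks by the same vectors $\gamma_k$. The vector $(Z_1,\dots,Z_k)$ has a density, so it is almost surely a continuity point of $A_k$. Induction on $k$ now gives $Z_{Q_k}\to Z_k$ in probability. Second moments are bounded, so
$$
E\|Z_{Q_m}\|_K\longrightarrow E\|Z_m\|_K\le\kappa(K)+\epsilon.
$$
Substituting this in (A6) and letting $\epsilon\downarrow0$ proves (A3). □
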